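# Incentivizing Exploration When the User's Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

A system pays a myopic user to explore a linear bandit. The user ranks arms by ridge regression on $d_x$ features that the system cannot see. Existing guarantees require her model to be correct and her features to be a linear image of the system's $d_v$ features. We show that on a fixed arm set neither is needed. If her regression has an intercept, then whatever her other features are, a system that knows nothing about them achieves regret and compensation $\tilde O((d_v+\sqrt{d_x})\sqrt T)$. We prove that this is minimax optimal up to logarithms. The method has to let the user refuse offers, since making her follow LinUCB can cost $\Omega(T)$. For finitely many arms we also remove the intercept and prove a dichotomy. If the best arm is a Berk–Nash equilibrium of the user's model, one feature-free policy has total cost $T^{1/2+o(1)}$. Otherwise every policy has cost $\Omega(T)$.

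## 1 Introduction

A recommendation platform learns only from what its users choose, and users choose what looks best now. *Incentivized exploration* asks how the platform can nevertheless find the best arm (Kremer et al., 2014; Frazier et al., 2014). When its instrument is money, it wants both regret and total payments to be small.

Wang et al. (2021) pointed out that the two parties may describe the same arms by different features, so that the system does not know the user's estimates. They called this the *information gap* and obtained regret and compensation $O(d_v\sqrt T\log T)$. They assume that the user's features are a linear function of the system's, and that both feature sets explain the rewards exactly. The two estimates then converge to the same truth, and a payment of a few confidence widths buys obedience. But a system that cannot see the user's features has no way to vouch for them. If they are inadequate, the user's error does not shrink with data. For example, a user who fits a line to rewards $0,1,0$ at positions $-1,0,1$ will never strictly prefer the best arm.

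This paper shows that the same rate is attainable for such users. A wrong model cannot be taught the truth, but it can be made nearly indifferent. A regression with an intercept predicts almost as well as any constant, including the best mean reward $\mu^*$. When the user takes a bad arm believing that it beats $\mu^*$, she predicts worse than that constant, so she cannot do this often. The system should therefore pay just enough that her refusals are of this kind. Our results are as follows.

- **Upper bound.** An algorithm that observes only choices and rewards has regret and compensation $O(d_v\sqrt T\log T+\sqrt{d_xT\log T})$ for every ridge regression user with an intercept (Theorem 2). The size of her model error does not appear in the bound.
- **Lower bound.** Both terms are needed, up to logarithms. The second is needed even if rewards are noiseless and the system knows everything (Theorem 3).
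- **Dichotomy.** Without an intercept, one linear feasibility condition decides whether the cost is at most $T^{1/2+o(1)}$ or is $\Omega(T)$ (Theorem 4).

Unlike Wang et al. (2021), we fix the arm set in these results. Section 3.2 treats changing arm sets and shows that there an intercept alone is not enough.

## 2 Problem Definition

**Notations and assumptions.** The arm set $\mathcal A$ is finite, or compact with continuous features. Arm $a$ has mean $\mu_a\in[-1,1]$. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. The system sees $v_a\in\mathbb R^{d_v}$ and the user sees $x_a\in\mathbb R^{d_x}$, both of norm at most 1. We assume no relation between them.

In round $t$ the system posts offers $c_{a,t}\ge0$. The user pulls
$$a_t\in\arg\max_a\ \hat r_{x,a,t}+c_{a,t},$$
breaking ties arbitrarily. Both parties see $a_t$ and $r_t=\mu_{a_t}+\eta_t$, where $\eta_t$ is conditionally 1-sub-Gaussian. The user's forecast is $\hat r_{x,a,t}=x_a^\top\hat\theta_t$, where
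$$A_{x,t}=\lambda I+\sum_{s<t}x_{a_s}x_{a_s}^\top,\qquad \hat\theta_t=A_{x,t}^{-1}\sum_{s<t}x_{a_s}r_s,\qquad\lambda\ge1 .$$
Let $n_{a,t}$ count the pulls of $a$ before round $t$. Since $A_{x,t}\succeq I+n_{a,t}x_ax_a^\top$,
$$\|x_a\|^2_{A_{x,t}^{-1}}\le 1/(1+n_{a,t}).\tag{1}$$

We say that $\theta$ *brackets* arm $a$ if $\mu_a\le x_a^\top\theta\le\mu^*$.

**Assumption 1.** Some $\theta^\circ$ brackets every arm.

**Examples of information gap.** A correct model satisfies Assumption 1 at its lower end, and this is the case studied by Wang et al. (2021). A model with an intercept satisfies it at its upper end, for all rewards. Indeed, if $x_a=(1,z_a)/\sqrt2$ with *arbitrary* $z_a$ in the unit ball, take $\theta^\circ=\sqrt2\mu^*e_1$. A user who only sorts arms into $d_x$ categories is also covered, with $\theta^\circ=\mu^*\mathbf 1$. For constant $\lambda$, both of these examples have $\lambda\|\theta^\circ\|^2=O(d_x)$.

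**Reward mapping.** Only the system's model must be correct: $\mu_a=v_a^\top\theta_v^*$. With $K$ arms this is no restriction, since the system may use one-hot features. It runs ridge regression with regularizer 1, which defines $A_{v,t}$ and $\hat r_{v,a,t}$.

**Objective.** We bound the regret $R(T)=\sum_{t\le T}\Delta_{a_t}$ and the compensation $C(T)=\sum_{t\le T}c_{a_t,t}$. Their sum is the *cost*.

## 3 Method

We first treat hidden features. We then treat the easier case in which the system can compute the user's forecasts. Both algorithms use the following standard facts.

**Lemma 1** (Abbasi-Yadkori et al., 2011, Theorems 1 and 2, Lemmas 10 and 11). *Let $u_t\in\mathbb R^d$ be determined before $\eta_t$, with $\|u_t\|\le1$. Let $A_t=\lambda I+\sum_{s<t}u_su_s^\top$ with $\lambda\ge1$. Then $\det(A_{T+1}/\lambda)\le(1+T)^d$ and $\sum_{t\le T}\|u_t\|^2_{A_t^{-1}}\le2d\log(1+T)$. With probability at least $1-\delta$, for all $t\le T$,*
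$$\Big\|\sum_{s<t}u_s\eta_s\Big\|_{A_t^{-1}}\le\beta:=\sqrt{d\log(1+T)+2\log(1/\delta)} .$$
*On this event, the ridge estimate of a correctly specified parameter $\theta$ has $A_t$-norm error at most $\beta+\sqrt\lambda\|\theta\|$.*

Put $CB_t(a)=\alpha\|v_a\|_{A_{v,t}^{-1}}$. We choose $\alpha$, with $\alpha^2\ge\log((1+T)/\delta)$, so that with probability at least $1-\delta$
$$|\hat r_{v,a,t}-\mu_a|\le CB_t(a)\quad\text{for all }a\text{ and all }t\le T.\tag{2}$$
If $\|\theta_v^*\|\le1$, take $\alpha=1+\sqrt{d_v\log(1+T)+2\log(1/\delta)}$. For one-hot features, Lemma 1 applied to each arm gives $\alpha=1+\sqrt{\log(1+T)+2\log(K/\delta)}$.

### 3.1 Incentivized exploration under information gap

Algorithm 1 promotes one LinUCB arm for a whole epoch and sets its offer using a fund $F$. A refusal enlarges the fund in proportion to the estimated regret it caused. An acceptance draws the fund down. The algorithm uses none of $x_a$, $d_x$, $\lambda$ and $\theta^\circ$. We have not optimized the constants.

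> **Algorithm 1: Incentivized LinUCB with a Regret Fund**
>
> **Input:** $\alpha$. Set $M=256$. Run epochs as follows until round $T$.
>
> 1. At the current round $t$, choose $b\in\arg\max_a\hat r_{v,a,t}+CB_t(a)$. Set $w=CB_t(b)$, $\bar\mu=\hat r_{v,b,t}+w$, $\epsilon=512w$ and $N=\lceil\alpha^2/w^2\rceil$, with $N=\infty$ if $w=0$. Set $F=0$ and $j=1$.
> 2. In each round, offer $c_t=\epsilon+F/\sqrt j$ on $b$ and nothing on other arms.
>    - If $a_t=b$ (*acceptance*), set $F\leftarrow\max(F-c_t,0)$ and $j\leftarrow j+1$.
>    - If $a_t\ne b$ (*refusal*), let $\hat\Delta_t$ be $\bar\mu-\hat r_{v,a_t,t}$ clipped to $[0,2]$. Set $F\leftarrow F+c_t+M\hat\Delta_t$.
>    - Update the system's regression.
> 3. End the epoch as soon as $j>N$ and $F=0$.

No confidence interval is valid for the user's forecasts, so we compare them with $\mu^*$. Write
$$g_t(a)=\hat r_{x,a,t}-\mu^*,\qquad g_t=g_t(a_t),\qquad\Delta_t=\Delta_{a_t},\qquad X_t=\tfrac14g_t^2+2g_t\Delta_t .$$
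Apart from the factor $1/4$, $X_t$ is the expected excess squared loss of her forecast over the constant $\mu^*$. Let
$$U_0=28d_x\log(1+T)+40\log(1/\delta),\qquad U=\lambda\|\theta^\circ\|^2+U_0,\qquad V=U+\alpha^2d_v\log(1+T).$$

**Lemma 2.** *Fix any $\theta^\circ$. Put $W_t=\|\hat\theta_t-\theta^\circ\|^2_{A_{x,t}}$ and $\sigma_a=\mu^*-x_a^\top\theta^\circ$. Under any offers, with probability at least $1-2\delta$,*
$$W_{\tau+1}+\sum_{t=1}^{\tau}\big(X_t+\tfrac14\sigma_{a_t}^2\big)\le W_1+U_0$$
*for every $\tau\le T$ such that $\theta^\circ$ brackets $a_1,\dots,a_\tau$. The same holds with round 1 replaced by a random round $t_0$, provided $t_0$ and $\theta^\circ$ are determined before $\eta_{t_0}$ is drawn.*

The lemma limits the user's overestimates only in a net sum. Predicting a bad arm correctly makes $X_t$ negative, which leaves room for later mistakes. The system sees neither $g_t$ nor its sign. The fund controls this effect.

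**Lemma 3.** *Under Assumption 1, on the events of (2) and Lemma 2, the offers of Algorithm 1 satisfy $\sum_{t\le T}c_t^2=O(V)$, and the final fund is $O(\sqrt{TV})$.*

*Proof Sketch.* We construct a potential that depends on the fund and on the hidden quantity $g_t(b)$. It rises by at most $X_t-\Omega(c_t^2)$ per round, up to errors that total $O(V)$. It is zero when $F=0$, so switching arms between epochs costs nothing. ∎

### 3.2 Incentivized exploration without information gap

Suppose now that the system can compute the user's forecasts, which may still be wrong. Then no fund is needed. The user may run any forecasting rule, and the arm set $\mathcal A_t$ may change. Let $\mu_t^*$ be the best mean in $\mathcal A_t$.

> **Algorithm 2: Topping Up**
>
> In round $t$, let $b_t$ maximize $\hat r_{v,a,t}+CB_t(a)$ over $\mathcal A_t$, and let $\bar\mu_t$ be the maximum. Offer $\max(\bar\mu_t+\epsilon-\hat r_{x,b_t,t},0)$ on $b_t$ and nothing on other arms.

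**Theorem 1** (Arbitrary forecasters). *Suppose that, for a known $U\ge0$, the user's forecasts satisfy*
$$\sum_{t\le T}(\hat r_{x,a_t,t}-r_t)^2\le\sum_{t\le T}(\mu_t^*-r_t)^2+U .$$
*Let $V=U+\alpha^2d_v\log(1+T)$ and $\epsilon=\sqrt{V/T}$. With probability at least $1-2\delta$, Algorithm 2 has $R(T)+C(T)=O(\sqrt{TV})$.*

*Proof Sketch.* After a refusal $g_t\ge\epsilon$, so $X_t\ge2\epsilon\Delta_t$. Refusals therefore cause regret $O(V/\epsilon)$ in total. Acceptances cost $O(\epsilon T+\sqrt{TV})$. ∎

**Discussion.** On a fixed arm set, Theorem 1 asks only that the user have low regret against constant forecasts. With changing arm sets, more than an intercept is necessary. Give the user features $(1,z)/\sqrt2$. In odd rounds present the single arm $(z,\mu)=(1,1)$. In even rounds present $(0,0)$ and $(1,-1)$. If regret is $o(T)$, her fitted function converges to $z$. She then demands $1-o(1)$ for each good pull in an even round, so the cost is linear.

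## 4 Analysis

### 4.1 Regret and compensation upper bound

**Theorem 2.** *Under Assumption 1, with probability at least $1-3\delta$, Algorithm 1 satisfies*
$$R(T)+C(T)=O\left(\sqrt{T\big(\lambda\|\theta^\circ\|^2+(d_x+\alpha^2d_v)\log(1+T)\big)}\right),$$
*where the implied constant is absolute.*

Take $\delta=1/T$, $\|\theta_v^*\|\le1$ and $\lambda\|\theta^\circ\|^2=O(d_x)$. The bound becomes
$$O\big(d_v\sqrt T\log T+\sqrt{d_xT\log T}\big).$$
Whenever $d_x\le d_v^2$, this is the bound that Wang et al. (2021) prove for a correct user. It is also the usual bound for LinUCB with direct control of the arms. With $K\le T$ arms, $d_x\le K$ and one-hot system features, we get $O(\sqrt{KT}\log T)$.

### 4.2 Compensation lower bound

The lower bounds of Wang and Huang (2018) and Wang et al. (2021) come from the system's need to learn. A wrong user is costly even when there is nothing to learn.

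**Example.** Given $q\in[1,2]^d$, let $p=q/\sum_aq_a$. Arms $a=1,\dots,d$ have $x_a=e_a$ and reward 0. Arm $*$ has $x_*=p$ and reward 1. There is no noise, $\lambda=1$, and $v_a=\mu_a$. The user regards the best arm as a blend of the others. Assumption 1 holds with $\theta^\circ=\mathbf 1$, so $d_x=\lambda\|\theta^\circ\|^2=d$ and $d_v=1$.

**Theorem 3** (Compensation lower bound).

*(a) If $d\ge8\log(32T)$, there is a $q$ for which every sequence of offers has either $R(T)+d>T/3$ or*
$$(R(T)+d)\,C(T)\ge dT/3072 .$$
*If also $T\ge3072d$, then $R(T)+C(T)\ge\sqrt{dT}/56$.*

*(b) Fix $d\ge2$ and $q_a=2^{(a-1)/d}$. As $T\to\infty$, every sequence of offers has $R(T)+C(T)=\Omega(T^{(d-1)/(2d-1)})$.*

*Proof Sketch.* The user is indifferent between the arms when the integers $1+n_{a,t}$ are proportional to $q_a$. The price of arm $*$ is at least a constant times the average relative rounding error. ∎

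In this example LinUCB never pulls a bad arm. By (a), any scheme that makes the user follow LinUCB pays at least $T/3072$.

**Corollary 1.** *Consider instances with $\|\theta_v^*\|\le1$ that satisfy Assumption 1 with $\lambda\|\theta^\circ\|^2\le2d_x$. For $T\ge\max(d_v^2,3072d_x)$, the best cost guarantee that holds with probability $1-1/T$ is $\tilde\Theta((d_v+\sqrt{d_x})\sqrt T)$.*

*Proof.* Theorem 2 gives the upper bound. Theorem 3(a) gives the $\sqrt{d_xT}$ term, unless $d_x$ is logarithmic in $T$, in which case the other term covers it. For that term, let $x_a$ be the same unit vector for all arms. The system and the user together then form an ordinary bandit policy. On the unit ball with Gaussian noise, every such policy has worst-case expected regret $\Omega(d_v\sqrt T)$ (Lattimore and Szepesvári, 2020, Theorem 24.2). An event of probability $1/T$ contributes at most 2 to this expectation. ∎

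### 4.3 Users without an intercept

We now drop Assumption 1. Fix an instance with $K\ge2$ arms, a unique best arm $*$, and any user features with $x_*\ne0$. Let
$$Q=\{\theta:\ x_*^\top\theta=\mu^*\ \text{ and }\ x_a^\top\theta\le\mu^*\text{ for all }a\}.$$
A point of $Q$ fits the rewards of arm $*$ and justifies pulling it. Thus $Q\neq\emptyset$ says that $*$ is a Berk–Nash equilibrium (Esponda and Pouzo, 2016) of the user's linear model.

**Theorem 4** (Dichotomy). *As $T\to\infty$, each of the following holds with probability $1-O(1/T)$. The asymptotic terms may depend on the instance.*

*(a) If $Q=\emptyset$, every policy has $R(T)+C(T)=\Omega(T)$, even one that knows the instance.*

*(b) There is a single policy, using only $K$ and $T$, that has $R(T)+C(T)\le T^{1/2+o(1)}$ on every instance with $Q\ne\emptyset$.*

By Theorem 3(b), no exponent below $1/2$ works for all such instances.

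*Proof Sketch.* For (a), low regret forces the user to fit arm $*$, and she then prefers another arm by a constant. For (b), consider the least squares fit to the true means, constrained to $Q$. Its Lagrange multipliers can be realized as extra pulls of bad arms, after which the user's unconstrained fit is close to $Q$. The system finds such pull counts by a short search and tests each candidate with one offer. Lemma 2 then keeps the user near $Q$. ∎

## 5 Related Work

Exploration can be incentivized through information (Kremer et al., 2014; Mansour et al., 2015) or through payments (Frazier et al., 2014; Wang and Huang, 2018). Chakarov et al. (2026) extend the first approach to agents with outside information. Our protocol, with a ridge regression user and hidden features, is that of Wang et al. (2021). In principal–agent bandits, Scheid et al. (2024) learn the payments demanded by an informed agent. Liu and Ratliff (2025) allow a learning agent and replay eliminated arms to stabilize her estimates. In these payment models the agent knows her rewards or models them correctly.

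Lattimore et al. (2020) study a learner whose own features are misspecified, and their regret has a term linear in $T$. Liu et al. (2023) remove that term when the error at each arm is at most $\rho\Delta_a$, with $\rho=O(1/(d\sqrt{\log T}))$. Assumption 1 is a one-sided form of their condition at $\rho=1$, where the features may say nothing about the rewards. Banerjee and Gopalan (2023) identify instances where least squares ranks the best arm first under every sampling distribution. Theorem 4 needs only one suitable distribution.

Limit actions of misspecified Bayesian learners are Berk–Nash equilibria (Esponda and Pouzo, 2016; Fudenberg et al., 2021), and Theorem 4(a) adapts that principle. Li and Oikonomou (2024) design contracts evaluated at such equilibria. Zhang et al. (2023) steer players to equilibria with vanishing average payments. Their players have no regret in rewards, which our myopic user does not guarantee.

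Several tools are borrowed. Determinant-doubling epochs come from Abbasi-Yadkori et al. (2011). The recursion behind Lemma 2 is standard in online regression (Azoury and Warmuth, 2001). Foster and Rakhlin (2020) turn square-loss guarantees into bandit guarantees for correct or nearly correct models. The fund resembles a virtual queue (Neely, 2010).

## 6 Conclusions and Future Work

On a fixed arm set, incentivized exploration does not require the user's model to be right. An intercept suffices for the minimax rate $\tilde\Theta((d_v+\sqrt{d_x})\sqrt T)$. On finite instances, the Berk–Nash condition decides whether sublinear cost is possible. The policy of Theorem 4(b) uses exhaustive search and its guarantee is only asymptotic, so a bound polynomial in the dimensions remains open. We also leave open a characterization for changing arm sets with hidden features.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
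- Azoury, K. and Warmuth, M. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Banerjee, D. and Gopalan, A. Bad values but good behavior: Learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- Chakarov, D., Cohen, L., and Srebro, N. On incentivized exploration beyond Bayesianism and full-information. arXiv:2607.18300, 2026.
- Esponda, I. and Pouzo, D. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 2016.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Frazier, P., Kempe, D., Kleinberg, J., and Kleinberg, R. Incentivizing exploration. *EC*, 2014.
- Fudenberg, D., Lanzani, G., and Strack, P. Limit points of endogenous misspecified learning. *Econometrica*, 2021.
- Hoffman, A. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
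- Kremer, I., Mansour, Y., and Perry, M. Implementing the "wisdom of the crowd". *J. Political Economy*, 2014.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Li, Y. and Oikonomou, A. Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423, 2024.
- Liu, C., Yin, M., and Wang, Y.-X. No-regret linear bandits beyond realizability. *UAI*, 2023.
- Liu, J. and Ratliff, L. Principal-agent bandit games with self-interested and exploratory learning agents. *ICML*, 2025.
- Mansour, Y., Slivkins, A., and Syrgkanis, V. Bayesian incentive-compatible bandit exploration. *EC*, 2015.
- Neely, M. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
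- Scheid, A., et al. Incentivized learning in principal-agent bandit games. *ICML*, 2024.
- Schmidt, W. *Diophantine Approximation*. Springer, 1980.
- Wang, H., Xu, H., Li, C., Liu, Z., and Wang, H. Incentivizing exploration in linear bandits under information gap. arXiv:2104.03860, 2021. Conference version in *RecSys*, 2023.
- Wang, S. and Huang, L. Multi-armed bandits with compensation. *NeurIPS*, 2018.
- Zhang, B. H., et al. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.

## A Proof Details

Write $A_t=A_{x,t}$ and $w_t=CB_t(a_t)$. By Lemma 1,
$$\sum_{t\le T}w_t^2\le2\alpha^2d_v\log(1+T).\tag{3}$$
Let $h_t$ be determined before $\eta_t$, and let $\kappa>0$. Ville's inequality gives, with probability at least $1-\delta$ and for all $\tau$,
$$\sum_{t\le\tau}h_t\eta_t\le\frac\kappa2\sum_{t\le\tau}h_t^2+\frac{\log(1/\delta)}\kappa.\tag{4}$$

### Proof of Lemma 2

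Let $\ell_t=\|x_{a_t}\|^2_{A_{t+1}^{-1}}$. By (1), $\ell_t\le1/2$. Also $\ell_t=1-\det A_t/\det A_{t+1}\le\log(\det A_{t+1}/\det A_t)$, so $\sum_t\ell_t\le d_x\log(1+T)$.

Put $\sigma_t=\sigma_{a_t}$, $e_t=g_t+\sigma_t=x_{a_t}^\top(\hat\theta_t-\theta^\circ)$ and $\Delta_t'=\Delta_t-\sigma_t$. In round $t$, the vector $A_t(\hat\theta_t-\theta^\circ)$ changes by $x_{a_t}(\eta_t-\Delta_t')$. The Sherman–Morrison formula then gives
$$W_{t+1}=W_t-(1-\ell_t)(e_t^2+2e_t\Delta_t')+2(1-\ell_t)e_t\eta_t+\ell_t(\eta_t-\Delta'_t)^2.\tag{5}$$

If $a_t$ is bracketed, then $\sigma_t,\Delta_t'\in[0,2]$, and
$$e_t^2+2e_t\Delta_t'=(g_t+\Delta_t)^2-\Delta_t'^2\ge g_t^2+2g_t\Delta_t+\sigma_t^2 .$$
Since $2\ell_t|g_t|\Delta_t\le g_t^2/8+32\ell_t^2\le g_t^2/8+16\ell_t$, it follows that
$$(1-\ell_t)(e_t^2+2e_t\Delta_t')\ge\tfrac38g_t^2+\tfrac12\sigma_t^2+2g_t\Delta_t-16\ell_t .$$

Apply (4) with $h_t=2(1-\ell_t)e_t$ and $\kappa=1/32$. As $h_t^2\le8(g_t^2+\sigma_t^2)$,
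$$\sum_{t\le\tau}2(1-\ell_t)e_t\eta_t\le\tfrac18\sum_{t\le\tau}(g_t^2+\sigma_t^2)+32\log(1/\delta).$$

Sub-Gaussianity implies that the conditional mean of $e^{\ell_t\eta_t^2/4}$ is at most $(1-\ell_t/2)^{-1/2}\le e^{\ell_t/2}$. So with probability at least $1-\delta$ we have $\sum_t\ell_t\eta_t^2\le2\sum_t\ell_t+4\log(1/\delta)$, and hence
$$\sum_{t\le T}\ell_t(2\eta_t^2+8)\le12d_x\log(1+T)+8\log(1/\delta).\tag{6}$$
This bounds the sum of the last terms in (5). Summing (5) and inserting the three bounds proves the lemma. For a later start, apply the same argument conditionally on the history before $\eta_{t_0}$. ∎

### Proof of Lemma 3

**Step 1: two facts about the user.** For any arm $b$, let $n=n_{b,T+1}$. By (1) and $\sigma_b\le2$,
$$(1+n)\,g_{T+1}(b)^2\le2W_{T+1}+2(1+n)\sigma_b^2\le2W_{T+1}+8+2\sum_t\sigma_t^2 .$$
Since $W_1=\lambda\|\theta^\circ\|^2$, Lemma 2 yields
$$\sum_{t\le T}X_t+\tfrac18(1+n)\,g_{T+1}(b)^2\le U+1.\tag{7}$$

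Next, $\hat\theta_{t+1}-\hat\theta_t=A_{t+1}^{-1}x_{a_t}(\eta_t-\Delta_t-g_t)$. Put $D_t=\sqrt{\ell_t}\,|\eta_t-\Delta_t-g_t|$, so that $D_t^2\le g_t^2+2\ell_t(2\eta_t^2+8)$. By (1) and (6),
$$|g_{t+1}(b)-g_t(b)|\le\frac{D_t}{\sqrt{1+n_{b,t+1}}},\qquad\sum_tD_t^2\le\sum_tg_t^2+U.\tag{8}$$

**Step 2: two facts about the system.** Define $\hat\Delta_t=0$ on acceptances. By (2), $\mu^*\le\bar\mu\le\mu_b+2w$. So in every round
$$|\hat\Delta_t-\Delta_t|\le2w+w_t.\tag{9}$$
A completed epoch pulls $b$ at least $N$ times, which at least doubles $\det A_v$. The number of epochs is therefore $E\le1+d_v\log_2(1+T)$.

**Step 3: the potential.** With $y=g_t(b)$, define
$$\Phi(F,j,y)=\frac1M\Big(\epsilon F+\frac{F^2}{2\sqrt j}+2Fy\Big)-\frac F{\sqrt j}.$$
In each round we first update $(F,j)$ with $y$ held fixed, and then update $y$. We omit the index $t$ where possible.

*Refusal.* The user preferred $a_t$, so $g\ge y+c$. The fund grows by $H=c+M\hat\Delta$, and $\Phi$ changes by
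$$\frac1M\Big((c+2y)H+\frac{H^2}{2\sqrt j}\Big)-\frac H{\sqrt j}.$$
Here $c+2y\le2g-c$. Since $\hat\Delta\le2$, we have $M^2\hat\Delta^2/2\le MH$, and so
$$\frac{H^2}{2\sqrt j}\le\frac{c^2}2+Mc\hat\Delta+\frac{MH}{\sqrt j}.$$
The change is therefore at most
$$2g\hat\Delta+\frac{2|g|c-c^2/2}{M}.\tag{10}$$

*Acceptance.* Now $g=y$, and the fund falls by $z=\min(F,c)$. We bound the parts of $\Phi$ in turn.

- The part $\epsilon F+F^2/(2\sqrt j)$ changes by at most $-cz+z^2/2=-c^2/2+(c-z)^2/2$. Here $0\le c-z\le\epsilon$, and $c=z$ unless the fund ends at zero.
- The part $2Fy$ changes by at most $2|g|c$.
- The part $-F/\sqrt j$ changes by
$$\frac F{\sqrt j}-\frac{F-z}{\sqrt{j+1}}\le\frac c{j+1}+\frac c{\sqrt{j+1}}\le\frac{c^2}{16M}+\frac{16M}{j+1}.$$

So the change is at most (10) plus $c^2/(16M)+\rho_t$, where
$$\rho_t=\frac{16M}{j+1}+\frac{\epsilon^2}{2M}\mathbf 1\{\text{the fund ends at zero}\}.$$
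Set $\rho_t=0$ on refusals. By the stopping rule, at most $N$ acceptances in an epoch leave the fund at zero. If $w>0$, then $w\le\alpha$ gives $Nw^2\le2\alpha^2$. If $w=0$, then $\epsilon=0$. Hence
$$\sum_t\rho_t\le E\big(16M\log(1+T)+1024\alpha^2\big)=O(V).$$

*Both cases.* We have $64w^2=\epsilon^2/(16M)\le c^2/(16M)$. With (9), this gives
$$2g\hat\Delta\le2g\Delta+\frac{g^2}8+\frac{c^2}{16M}+16w_t^2 .$$
Also $2|g|c\le c^2/8+8g^2$. Updating $(F,j)$ thus raises $\Phi$ by at most
$$2g_t\Delta_t+\Big(\frac18+\frac8M\Big)g_t^2-\frac{c_t^2}{4M}+16w_t^2+\rho_t.\tag{11}$$

*Updating $y$.* Let $p_t$ be the value of $F/\sqrt j$ after round $t$. At that moment $j\le1+n_{b,t+1}$. By (8), updating $y$ raises $\Phi$ by at most
$$\frac{2p_tD_t}M\le\frac{p_t^2}{8M}+\frac{8D_t^2}M.\tag{12}$$
For $t<T$ we have $p_t\le c_{t+1}$. This includes the last round of an epoch, where $p_t=0$.

**Step 4: summing.** The potential is zero at the start and at every boundary between epochs. Sum (11) and (12), and use (3), (8) and $1/8+16/M\le1/4$. The final value of the potential satisfies
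$$\Phi_{\rm end}\le\sum_tX_t-\frac1{8M}\sum_tc_t^2+\frac{p_T^2}{8M}+O(V).$$
On the other hand, with the final $j$ and with $y=g_{T+1}(b)$,
$$\Phi_{\rm end}\ge\frac{p_T^2/2-2\sqrt j\,p_T|y|}{M}-p_T\ge\frac{p_T^2}{4M}-\frac{8jy^2}M-2M .$$
Because $8/M\le1/8$, inequality (7) gives $\sum_tX_t+8jy^2/M\le U+1$. Combining the two bounds yields $\sum_tc_t^2+p_T^2=O(V)$. The final fund is at most $\sqrt{T+1}\,p_T$. ∎

### Proof of Theorem 1

Define $g_t$, $\Delta_t$ and $X_t$ using $\mu_t^*$. The hypothesis reads $\sum_t(g_t^2+2g_t\Delta_t-2g_t\eta_t)\le U$. Applying (4) with $h_t=2g_t$ and $\kappa=3/8$ gives $\sum_tX_t\le U+3\log(1/\delta)$.

Assume (2). On a refusal, $\hat r_{x,a_t,t}\ge\bar\mu_t+\epsilon\ge\mu_t^*+\epsilon$, so $X_t\ge2\epsilon\Delta_t$. On an acceptance, $\Delta_t\le2w_t$, so $X_t\ge g_t^2/8-32w_t^2$. The payment in that case is at most $\epsilon+2w_t+|g_t|$. By (3),
$$2\epsilon\sum_{\rm refusals}\Delta_t+\frac18\sum_{\rm acceptances}g_t^2=O(V).$$
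Cauchy–Schwarz now gives $R(T)=O(V/\epsilon+\sqrt{TV})$ and $C(T)=O(\epsilon T+\sqrt{TV})$. ∎

### Proof of Theorem 2

By Lemma 3 and Cauchy–Schwarz, $C(T)\le\sum_tc_t=O(\sqrt{TV})$. The fund receives at least $M\sum_t\hat\Delta_t$ and loses at most $\sum_tc_t$. Its final value is $O(\sqrt{TV})$, so $\sum_t\hat\Delta_t=O(\sqrt{TV})$. By (9), $\Delta_t\le\hat\Delta_t+c_t+w_t$. Summing and using (3) gives $R(T)=O(\sqrt{TV})$. Finally, $\log(1/\delta)\le\alpha^2$, which gives the stated form. ∎

### Proof of Theorem 3

Write $R=R(T)$ and assume $R+d\le T/3$. At a given round, let $m_a=1+n_{a,t}$ for $a\le d$. Let $m=\sum_am_a\le R+d$, $n_*=n_{*,t}$ and $S=\sum_ap_a^2/m_a$.

The user minimizes $\sum_am_a\theta_a^2+n_*(p^\top\theta-1)^2$. Her forecasts $f$ for arm $*$ and $f_a$ for arm $a$ are therefore
$$f=\frac{n_*S}{1+n_*S},\qquad f_a=\frac{f\tau q_a}{m_a},\qquad\text{where }\tau=\frac1{S\sum_aq_a}.$$
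We have $1/m\le S\le\max_ap_a$, the first inequality by Cauchy–Schwarz. So $\tau\in[1/2,T]$, and $f\ge1/2$ once $n_*\ge R+d$. At least $T-2R-d\ge T/3$ pulls of $*$ occur after that point.

Since $f=\sum_ap_af_a$ and $p_a\ge1/(2d)$, each of these pulls costs at least
$$\max_af_a-f\ge\frac12\sum_ap_a|f_a-f|\ge\frac1{8d}\sum_a\frac{|\tau q_a-m_a|}{m_a}.\tag{13}$$

**(a)** Draw the $q_a$ independently and uniformly from $[1,2]$. For fixed $\tau\ge1/2$,
$$\Pr[\operatorname{dist}(\tau q_a,\mathbb Z)<1/16]\le\lceil\tau\rceil/(8\tau)\le1/4 .$$
By Hoeffding's inequality, more than $d/2$ indices have this property with probability at most $e^{-d/8}$. Take a union bound over the fewer than $32T$ multiples of $1/32$ in $[1/2,T]$. Moving $\tau$ to the nearest multiple changes $\tau q_a$ by at most $1/32$. Hence there is a $q$ such that, for every $\tau\in[1/2,T]$, at least $d/2$ indices satisfy $\operatorname{dist}(\tau q_a,\mathbb Z)\ge1/32$.

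Over those indices, $\sum1/m_a\ge d^2/(4m)$. So (13) is at least $d/(1024m)$, and $C(T)\ge dT/(3072(R+d))$.

If $T\ge3072d$, it follows that
$$R+C(T)\ge2\sqrt{dT/3072}-d\ge\sqrt{dT/3072}\ge\sqrt{dT}/56 .$$
The same conclusion is immediate when $R+d>T/3$.

**(b)** The numbers $q_1=1,q_2,\dots,q_d$ form a basis of a real number field of degree $d$. By Perron's theorem (Schmidt, 1980, Chapter II), there is $c>0$ such that $\max_a\operatorname{dist}(kq_a,\mathbb Z)\ge ck^{-1/(d-1)}$ for all integers $k\ge1$.

Take $k=m_1$. Since $|m_1q_a-m_a|\le3\max_b|\tau q_b-m_b|$, the bound (13) is $\Omega(m^{-d/(d-1)})$. Thus either $R+d>T/3$ or $C(T)=\Omega(T(R+d)^{-d/(d-1)})$. Minimizing $R+C(T)$ over $R$ proves the claim. ∎

### Proof of Theorem 4

Constants may depend on the instance, and $T$ is large. By restricting to their span, we may assume that the $x_a$ span $\mathbb R^{d_x}$. Let $\gamma=\min(1,\min_{a\ne*}\Delta_a)$ and $\zeta_t=\sum_{s<t}x_{a_s}\eta_s$. By Lemma 1 and a union bound, with probability $1-O(1/T)$ both $\|\zeta_t\|_{A_t^{-1}}$ and $|\eta_t|$ are $O(\sqrt{\log T})$ for all $t\le T$. We work on this event and omit time indices.

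**The forecast of the best arm.** Suppose arm $*$ has $n_*\ge1$ pulls and the other arms have $n'$ pulls in total. We claim that
$$|g(*)|=O\Big(\frac{n'+1}{n_*}+\sqrt{\frac{\log T}{n_*}}\Big).\tag{14}$$
Let $\bar\theta=\mu^*x_*/\|x_*\|^2$ and $B=A-n_*x_*x_*^\top$. Then $g(*)=x_*^\top A^{-1}(\zeta+\xi)$, where
$$\xi=\sum_{a\ne*}n_a(\mu_a-x_a^\top\bar\theta)x_a-\lambda\bar\theta .$$
By (1), the $\zeta$ term is $O(\sqrt{\log T/n_*})$. Inequality (1) also holds with $B$ for $a\ne*$, so $\|\xi\|_{B^{-1}}=O(\sqrt{n'+1})$. Moreover $\|x_*\|_{B^{-1}}\ge\|x_*\|/\sqrt{\lambda+n'}$. By Sherman–Morrison,
$$|x_*^\top A^{-1}\xi|=\frac{|x_*^\top B^{-1}\xi|}{1+n_*\|x_*\|^2_{B^{-1}}}\le\frac{\|\xi\|_{B^{-1}}}{n_*\|x_*\|_{B^{-1}}},$$
which proves (14).

**Part (a).** Consider
$$\psi(\theta)=\max\Big\{|x_*^\top\theta-\mu^*|,\ \max_a(x_a-x_*)^\top\theta\Big\}.$$
This function is nonnegative and vanishes exactly on $Q$. Minimizing it is a linear program, so its minimum $\psi_0$ is attained. If $Q=\emptyset$, then $\psi_0>0$.

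Suppose $R(T)\le\kappa T$ for a small constant $\kappa>0$. Then $n'\le\kappa T/\gamma$, and at least $T/4$ pulls of $*$ occur with $n_*\ge T/4$. At each of them, (14) gives $|g(*)|<\psi_0$. Some arm's forecast therefore exceeds that of $*$ by at least $\psi_0$. Hence $C(T)\ge\psi_0T/4$.

**Part (b): the policy.** Since $\lambda\|\hat\theta_t\|^2\le\sum_{s<t}r_s^2$, an offer of $1+2(\sum_{s<t}r_s^2)^{1/2}$ on a single arm *forces* that arm. Let $L=\lceil\log\log T\rceil$ and $s_i=(2L)^i\lceil\log^2T\rceil$. List the vectors of $\{L,\dots,L^2\}^{K-1}$ as $k^{(1)},\dots,k^{(J)}$.

1. Force every arm $s_0$ times, and let $b$ have the best empirical mean. Force $b$ another $(L^2s_J)^2$ times.
2. For $i=1,\dots,J$, set $m=Ls_i$ and force each $a\ne b$ until $n_a=s_ik_a^{(i)}$. Then *test* by offering $L^{-3/4}$ on $b$. Go to phase 3 at the first accepted test. If none is accepted, make no further offers.
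3. In each remaining round, offer $c_t=\sqrt{m/n_{b,t}}$ on $b$.

Phase 2 is well defined, because the counts of arms $a\neq b$ before step $i$ are at most $L^2s_{i-1}+1\le Ls_i$. As $J\le L^{2K}$, we have $s_J=T^{o(1)}$. The first two phases therefore have length and cost $T^{o(1)}$, and $\log^2T\le m\le T^{o(1)}$.

By sub-Gaussian concentration, $b=*$ with probability $1-O(1/T)$, and we assume this. At every test, all arms have at least $m$ pulls, $n'\le KLm$, and $n_*\ge(Lm)^2$. So (14) gives
$$n_*\,g(*)^2=O(\log T).\tag{15}$$

**Some test is accepted.** Let $\theta^\dagger$ minimize $\frac12\sum_a(x_a^\top\theta-\mu_a)^2$ over $Q$. The KKT conditions give $\nu\in\mathbb R$ and $\nu_a\ge0$ with
$$\sum_{a\ne*}(x_a^\top\theta^\dagger-\mu_a+\nu_a)x_a=\nu x_* .$$
Moreover, $\nu_a>0$ only if $x_a^\top\theta^\dagger=\mu^*$, in which case $x_a^\top\theta^\dagger-\mu_a=\Delta_a$. The weights $\omega_a=1+\nu_a/\Delta_a\ge1$ thus satisfy
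$$\sum_{a\ne*}\omega_a(x_a^\top\theta^\dagger-\mu_a)x_a=\nu x_* .$$

The vector $(\lceil L\omega_a\rceil)_{a\ne*}$ is on the list. If its test is reached, then $|n_a-m\omega_a|\le m/L$ for $a\ne*$. Consequently
$$A(\hat\theta-\theta^\dagger)=\zeta-m\nu x_*+\xi',\qquad\|\xi'\|=O(m/L).$$
We have $A\succeq m\sum_ax_ax_a^\top\succeq\Omega(m)I$ and $m\|x_*\|_{A^{-1}}\le1$. So $\|\hat\theta-\theta^\dagger\|_A=O(\sqrt{\log T}+\sqrt m/L)$. By (1), every forecast is within $O(1/L)$ of $x_a^\top\theta^\dagger$. Since $\theta^\dagger\in Q$, the offer $L^{-3/4}$ is accepted.

**Any accepted test certifies closeness to $Q$.** Let $t_0$ be the round of the first accepted test. In that round, $g(a)\le g(*)+L^{-3/4}$ for all $a$. Together with (15), this shows that $\hat\theta_{t_0}$ violates each constraint of $Q$ by $O(L^{-3/4})$.

By Hoffman's (1952) theorem, the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. So the nearest point $\theta^\circ\in Q$ satisfies $\|\hat\theta_{t_0}-\theta^\circ\|=O(L^{-3/4})$. For this $\theta^\circ$,
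$$W_{t_0}\le n_*g(*)^2+(\lambda+n')\|\hat\theta_{t_0}-\theta^\circ\|^2=O(\log T+m/\sqrt L)=o(m).$$

**The user stays close.** Apply Lemma 2 from round $t_0$, with this $\theta^\circ$ and $\delta=1/T$. Then $W_{t_0}+U_0\le\gamma^2m/4$. We show by induction on $t\ge t_0$ that $\theta^\circ$ brackets $a_t$ and that $X_t\ge\sqrt{m/T}\,\Delta_t$.

Both claims hold whenever $a_t=*$, and in particular at $t_0$. Suppose they hold before round $t$. Lemma 2 then gives $W_t\le\gamma^2m/4$. By (1), every forecast is within $\gamma/2$ of $x_a^\top\theta^\circ$, and $|g_t(*)|\le c_t/2$. A refusal therefore has $g_t\ge c_t/2$. This implies
$$\mu_{a_t}<\mu^*-\gamma/2\le x_{a_t}^\top\theta^\circ\le\mu^*\qquad\text{and}\qquad X_t\ge c_t\Delta_t\ge\sqrt{m/T}\,\Delta_t ,$$
which completes the induction.

Lemma 2 now gives $\sum_{t\ge t_0}X_t\le m$, so phase 3 has regret at most $\sqrt{mT}$. Its payments total at most $\sum_{n\le T}\sqrt{m/n}\le2\sqrt{mT}$. Since $m=T^{o(1)}$, the cost is at most $T^{1/2+o(1)}$. ∎
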